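# Gaussian Sum Messages in Bayesian Consensus Filtering Can Require Exponentially Many Components

Claude

*Autonomous unpublished manuscript*

**Abstract**—The Bayesian consensus filter fuses probability densities with the logarithmic opinion pool, and one proposed way to transmit the result is to approximate it by a Gaussian sum. We bound the number of components this requires when the means, covariances, and nonnegative weights are chosen optimally. Let $m\ge2$ agents hold sums of $k\ge2$ Gaussians on $\mathbb R^d$. For $\mathcal L_1$ error $\varepsilon\le k^{-m}$ and dimension $d\ge mk\ln(1/\varepsilon)$, the worst-case number is $[\Theta(m\ln(1/\varepsilon))]^{d/2}$. The lower bound uses only three distinct Gaussians in the entire network. The cost remains exponential at moderate accuracy. In a two-agent example, all approximations with $e^{o(d)}$ components have error above $0.017$ for large $d$. For $k=2$ and any fixed positive error below the maximum value 2, the worst-case number is $m^{\Theta(d)}$ once $m$, and then $d$, are large.

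## I. Introduction

In this paper, a *Gaussian sum* is a finite convex combination of Gaussian probability density functions (pdfs) with arbitrary means and covariances. Sensing agents commonly use such sums to store and exchange non-Gaussian estimates. In the Bayesian consensus filter (BCF) of Bandyopadhyay and Chung [1], and in the related filter of [2], agents merge their estimates by repeated geometric averaging. This operation is called the logarithmic opinion pool (LogOP) [3], or Chernoff fusion.

The LogOP of Gaussian sums is usually not a Gaussian sum. The first communication method in [1, Sec. III-C] therefore approximates each pdf before sending it. By the Gaussian sum approximation lemma [4], some finite number $n_g$ of components meets any error tolerance, and a message then has order $n_gd^2$ real numbers. The size of $n_g$ is left open.

The *data fusion* literature offers componentwise [5], sigma-point [6], and importance sampling [7] approximations of the LogOP, and compares them by simulation. In *approximation theory*, [8] gives rates whose constants depend on the target pdf and the component family. Sharp bounds for one-dimensional location mixtures with fixed variance appear in [9]. We know of no earlier lower bound for the LogOP when the approximating covariances are free. The objective of this paper is to prove such a bound, together with a matching construction.

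### A. Paper Contributions and Organization

The first contribution, in Section III, is a pair of lower bounds. Theorem 4 concerns one agent holding two Gaussians while all the others hold the same single Gaussian. The linear opinion pool (LinOP) of these pdfs has three components. At small error, their LogOP needs a number that is exponential in $d$. Theorem 5 shows that with many agents, in high dimension, no nontrivial error tolerance avoids exponential cost.

The second contribution, in Section IV, is an upper bound for arbitrary local Gaussian sums. It matches the lower bound up to a universal constant in the base when $\varepsilon\le k^{-m}$ and $d\ge mk\ln(1/\varepsilon)$ (Theorem 8). We then state the consequences for BCF messages. Section V evaluates the two-agent example at moderate accuracy.

Several tools are borrowed. The oscillating test function is in the spirit of the Fourier lower bounds in [10]. The upper bound uses complex noise to remove bias [11], a decomposition into posteriors as in stochastic localization [12], and Maurey's sampling argument (see [13]). No convergence theorem of [1] is used.

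### B. Notation

A superscript denotes the agent. The time index is omitted, since we study one consensus stage. Let $\mathcal N(\mu,\Sigma)$ be a Gaussian pdf, $\varphi=\mathcal N(0,\mathbf I)$, and $\mathcal G_n$ the set of Gaussian sums with at most $n$ components. We write $\|\cdot\|$ for the $\mathcal L_1$ norm of a function, $|\cdot|$ for the Euclidean norm, and $\|\cdot\|_F$ for the Frobenius norm. The imaginary unit is $\mathrm i$, and transposes involve no conjugation. The letters $c,C$ denote positive universal constants that may change between occurrences. Throughout, $L=\ln(1/\varepsilon)$.

## II. Preliminaries

In this section, we state the assumptions and the problem, and prove two lemmas about Gaussian components.

**Assumption 1.** The state space is $\mathbb R^d$. □

**Assumption 2.** There are $m\ge2$ agents, whose local posterior pdfs $\mathcal F^1,\dots,\mathcal F^m$ belong to $\mathcal G_k$, where $k\ge2$. □

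The state space in [1] is compact, but its Gaussian sum approximation is stated on $\mathbb R^d$. Truncating our examples to a large ball changes their LogOP by an arbitrarily small amount in $\mathcal L_1$.

### A. Problem Statement

The consensual pdf of the BCF on a strongly connected balanced network is
$$\mathcal F^\star\propto\prod_{j=1}^m(\mathcal F^j)^{1/m}.\tag{1}$$
Let $n_\varepsilon(\mathcal F)$ be the least $n$ such that $\|\mathcal F-G\|\le\varepsilon$ for some $G\in\mathcal G_n$. We seek
$$N(d,m,k,\varepsilon)=\sup_{\mathcal F^1,\dots,\mathcal F^m\in\mathcal G_k}n_\varepsilon(\mathcal F^\star).\tag{2}$$
This quantity is nondecreasing in $d$. Indeed, we can append an independent standard normal coordinate to every local pdf, and marginalizing it out preserves $\mathcal G_n$ without increasing the error.

### B. Wide and Narrow Components

**Definition 1.** The *width* of $\mathcal N(\mu,\Sigma)$ is $(\det\Sigma)^{1/d}$. □

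**Lemma 1.** *Let $S$ be symmetric with $S^2=\mathbf I$, and let $g$ be a Gaussian pdf of width at least $\lambda$. For real $\omega$,*
$$\Big|\int e^{\mathrm i\omega x^TSx/2}g(x)\,dx\Big|\le(1+\omega^2\lambda^2)^{-d/4}.\tag{3}$$
*If $g=\varphi$ and $\operatorname{tr}S=0$, the integral equals $(1+\omega^2)^{-d/4}$.*

*Proof:* Let $s_l$ be the eigenvalues of $\Sigma^{1/2}S\Sigma^{1/2}$, so that $\prod_l|s_l|\ge\lambda^d$. Under $g$, we can write $x^TSx=\sum_ls_ly_l^2$ with independent $y_l\sim\mathcal N(\nu_l,1)$. We have
$$\mathbb Ee^{\mathrm ity_l^2/2}=(1-\mathrm it)^{-1/2}\exp\frac{\mathrm it\nu_l^2}{2(1-\mathrm it)},$$
which has modulus at most $(1+t^2)^{-1/4}$. Multiplying and applying Jensen's inequality to $t\mapsto\ln(1+e^t)$ gives (3). The same formula gives the last claim. ∎

We also use the standard formula for the Bhattacharyya coefficient. If $P\succ0$ has eigenvalues $\rho_l$, then
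$$\int\sqrt{\varphi\,\mathcal N(\mu,P^{-1})}=e^{-\frac14\mu^T(\mathbf I+P^{-1})^{-1}\mu}\prod_l\cosh\big(\tfrac12\ln\rho_l\big)^{-1/2}.\tag{4}$$

**Lemma 2.** *Let a pdf $\mathcal F$ be bounded above by the sum of $M$ Gaussian pdfs of width at least 1. Let $0<\lambda<1$ and $\kappa=4\lambda/(1+\lambda)^2$. Split $G\in\mathcal G_n$ as $G_{\rm wide}+G_{\rm narrow}$, where $G_{\rm narrow}$ collects the components of width below $\lambda$ and has mass $W$. Then*
$$\|\mathcal F-G\|\ge\|\mathcal F-G_{\rm wide}\|+W-2M\sqrt{Wn\kappa^{d/2}}.\tag{5}$$

*Proof:* Let Gaussian pdfs $g$ and $g'$ have widths below $\lambda$ and at least 1, respectively. An affine change of variables, (4), and the convexity of $\ln\cosh$ give $\int\sqrt{gg'}\le\kappa^{d/4}$. If $\alpha_a$ are the weights of the narrow components, then
$$\int\min(\mathcal F,G_{\rm narrow})\le\int\sqrt{\mathcal FG_{\rm narrow}}\le M\kappa^{d/4}\sum_a\sqrt{\alpha_a}\le M\sqrt{Wn\kappa^{d/2}}.$$
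Now integrate the pointwise inequality
$$|\mathcal F-G_{\rm wide}|+G_{\rm narrow}\le|\mathcal F-G|+2\min(\mathcal F,G_{\rm narrow}).\qquad∎$$

## III. Lower Bounds for the Logarithmic Opinion Pool

In this section, we construct pools that correlate with an oscillating function of a quadratic form. Wide components cannot reproduce the correlation, by Lemma 1. Narrow components help only in exponential numbers, by Lemma 2.

### A. Pooling Three Gaussians

Let $d$ be even, and split $x=(x',x'')$ into equal halves. Put $S=\operatorname{diag}(\mathbf I,-\mathbf I)$ and $Q=x^TSx/2$. For $0<b<1$, define
$$\mathcal F^1=\tfrac12\sum_\pm\mathcal N\big(0,[(1-b)\mathbf I+mb(\mathbf I\pm S)]^{-1}\big),\qquad\mathcal F^j=\mathcal N\Big(0,\frac{\mathbf I}{1-b}\Big),\quad j\ge2.\tag{6}$$
These posteriors arise from one ambiguous measurement. All agents have the prior $\mathcal F^2$. Agent 1 measures $x'$ or $x''$, with equal probability and noise covariance $\mathbf I/(2mb)$, and obtains the value 0. The other agents learn nothing.

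Let $h(s)=(2\cosh ms)^{1/m}$ and $D(s)=2\cosh s-h(s)$. Then (1) becomes
$$Z\mathcal F^\star=\varphi\,h(bQ)=Z_0(g_++g_-)-\varphi\,D(bQ),\tag{7}$$
where $Z$ is the normalizer, $g_\pm=\mathcal N(0,(\mathbf I\mp bS)^{-1})$, and $Z_0=(1-b^2)^{-d/4}$. Since $e^{|s|}\le h(s)\le2\cosh s$, we have $Z_0\le Z\le2Z_0$ and $\mathcal F^\star\le g_++g_-$. Both $g_\pm$ have width at least 1.

Note that $\mathcal F^\star$ is unimodal, since it decreases along every ray from the origin. It is also within a factor 2 of $(g_++g_-)/2$ at every point.

**Lemma 3.** *The transform $\hat D(u)=\int D(s)e^{\mathrm ius}ds$ satisfies*
$$\hat D(u)=\frac{\hat D(0)}{1+u^2}\prod_{l\ge1}\Big(1+\frac{u^2}{(2ml-1)^2}\Big)^{-1},\qquad\hat D(0)\ge\frac53.\tag{8}$$
*In particular, $\hat D$ is decreasing in $|u|$ and $\hat D(u)\ge e^{-3|u|/m}/(1+u^2)$.*

*Proof:* See the Appendix. ∎

**Theorem 4.** *(Lower Bound with Three Gaussians) Let $0<\varepsilon<1$, let $d\ge L$ be even, and take $b^2=L/(4d)$ in (6). Then*
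$$n_\varepsilon(\mathcal F^\star)\ge\Big(\frac{U}{1800e^2}\Big)^{d/2},\qquad U=\min\{mL,\varepsilon^{-1/5}\}.$$

*Proof:* We first derive two relations valid for every $b\in(0,1)$. Fourier inversion and Lemma 1 give
$$J(u):=\int\varphi\,D(bQ)\cos(ubQ)=\frac1{2\pi}\int\hat D(u-v)(1+b^2v^2)^{-d/4}dv.\tag{9}$$
Apply Lemma 2 with $M=2$, using $W-4\sqrt{Wy}\ge-4y$. Testing $\mathcal F^\star-G_{\rm wide}$ against $\cos(ubQ)$ then gives, for $G\in\mathcal G_n$ and $0<\lambda<1$,
$$\|\mathcal F^\star-G\|\ge\Big|\int\mathcal F^\star\cos(ubQ)\Big|-(1+u^2b^2\lambda^2)^{-d/4}-4n\kappa^{d/2}.\tag{10}$$

The theorem is trivial if $U\le450$. Otherwise $\varepsilon<450^{-5}$, and we choose $u=U/30$ and $\lambda=450/U$. For $0\le v\le1$, Lemma 3 gives
$$\hat D(u-v)\ge U^{-2}e^{-U/(10m)}\ge\varepsilon^{1/2}.$$
On the same interval, $(1+b^2v^2)^{-d/4}\ge\varepsilon^{1/16}$. Also $Z_0\le e^{b^2d/2}=\varepsilon^{-1/8}$. The integrand in (9) is positive, so
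$$\frac{J(u)}Z\ge\frac{\varepsilon^{11/16}}{4\pi}\ge8\varepsilon.$$

Since $L/d\le1$, we have $u^2b^2\lambda^2=225L/(4d)\ge e^{4L/d}-1$. Hence $(1+u^2b^2\lambda^2)^{-d/4}\le\varepsilon$. By Lemma 1, this also bounds $|\int g_\pm\cos(ubQ)|$. It follows from (7) that the first term on the right of (10) is at least $6\varepsilon$.

If $\|\mathcal F^\star-G\|\le\varepsilon$, then (10) yields $n\ge\varepsilon\kappa^{-d/2}\ge e^{-d}(4\lambda)^{-d/2}$, as claimed. ∎

### B. Pooling Many Agents at Low Accuracy

Next, we give each agent its own quadratic form. The small discrepancies then accumulate, and the error approaches 2.

**Theorem 5.** *(Lower Bound at Any Nontrivial Accuracy) For every $\varepsilon\in(0,2)$ there is $m_0$ such that, for each $m\ge m_0$ and all sufficiently large $d$,*
$$N(d,m,2,\varepsilon)\ge m^{d/9}.$$

*Proof:* First let $d$ be a large multiple of $2^m$. The matrices
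$$S_j=\begin{bmatrix}1&0\\0&-1\end{bmatrix}^{\otimes(j-1)}\otimes\begin{bmatrix}0&1\\1&0\end{bmatrix}\otimes\mathbf I,\qquad j=1,\dots,m,$$
are symmetric and traceless. They anticommute and square to $\mathbf I$, so $(\sum_j\theta_jS_j)^2=|\theta|^2\mathbf I$. Set $b=2/\sqrt d$, $s_j=bx^TS_jx/2$, and
$$\mathcal F^j=\tfrac12\sum_\pm\mathcal N\big(0,(\mathbf I\pm mbS_j)^{-1}\big).$$
Then $\mathcal F^\star\propto\varphi\prod_jh(s_j)$. As in (7), it is bounded by the sum of the $2^m$ Gaussian pdfs proportional to $\varphi e^{\pm s_1\pm\dots\pm s_m}$. Each has width $(1-mb^2)^{-1/2}\ge1$.

As $d\to\infty$,
$$\int\varphi\,e^{\theta^Ts}=(1-4|\theta|^2/d)^{-d/4}\to e^{|\theta|^2}.$$
Thus, under $\varphi$, the vector $s$ converges in law to $\mathcal N(0,2\mathbf I)$ and $\prod_jh(s_j)$ is uniformly integrable. Under $\mathcal F^\star$, the $s_j$ therefore converge jointly to independent variables with pdf proportional to $e^{-s^2/4}h(s)$. By Fourier inversion as in (9), their characteristic function is
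$$\chi(u)=\frac{2e^{1-u^2}\cos2u-J_\infty(u)}{Z_\infty},\qquad J_\infty(u)=\frac1{2\pi}\int\hat D(u-v)e^{-v^2}dv,\tag{11}$$
where $e\le Z_\infty\le2e$.

Choose $u=m^{1/4}/\ln m$ and $\lambda=\sqrt{\ln m}/u$. For large $m$, Lemma 3 gives $\chi(u)\le-2c_1u^{-2}$ with a universal $c_1>0$. Define
$$T=\frac1m\sum_j\cos(us_j),\qquad\mathscr A=\{T<-c_1u^{-2}\}.$$
Chebyshev's inequality for the limit law gives $\int_{\mathscr A^c}\mathcal F^\star\le Cu^4/m$ for large $d$.

Now let $g$ be any Gaussian pdf of width at least $\lambda$. For $j\ne l$, Lemma 1 applied to $(S_j\pm S_l)/\sqrt2$ gives
$$\mathbb E_g[\cos(us_j)\cos(us_l)]\le(1+2u^2b^2\lambda^2)^{-d/4}\to m^{-2}.$$
Hence $\mathbb E_gT^2\le2/m$ for large $d$, uniformly in $g$, and $\int_{\mathscr A}g\le Cu^4/m$.

Integrating over $\mathscr A$ and its complement shows that $\|\mathcal F^\star-G_{\rm wide}\|\ge2-W-Cu^4/m$. If $G\in\mathcal G_n$ with $n\le(5\lambda)^{-d/2}$, Lemma 2 gives
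$$\|\mathcal F^\star-G\|\ge2-C(\ln m)^{-4}-2^{m+1}(4/5)^{d/4}.$$
This exceeds $\varepsilon$ when $m$, and then $d$, are large. Finally, $(5\lambda)^{-1/2}>m^{1/9}$ for large $m$. This strict inequality and the monotonicity of (2) extend the result to all large $d$. ∎

## IV. Main Results: Message Size in Bayesian Consensus Filtering

In this section, we construct Gaussian sums that match Theorem 4 at high accuracy, and apply the bounds to the BCF.

### A. Matching Upper Bound

Each component will be a posterior of $\varphi$ given two artificial measurements. The first is a noisy complex copy of the state. The second reports quadratic functions of the state, linearized at that copy. Linearization keeps the posterior Gaussian. The complex noise makes the linearization error rotationally symmetric, so it cancels in the average of a holomorphic function.

**Lemma 6.** *Let $0<\delta\le\tau\le1/4$, $\ell=\ln(1/\delta)$, and $r\ge1$. Let $Q=(Q_1,\dots,Q_r)$ be real polynomials of degree at most two. Suppose each $\varphi e^{Q_a}$ is a multiple of a Gaussian pdf $g_a$ with $\int\sqrt{\varphi g_a}\ge\delta$. Let $\Psi$ be holomorphic on*
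$$\Omega=\{v\in\mathbb C^r:\max_a|\operatorname{Im}v_a|<\tau\},$$
*real on $\mathbb R^r$, and such that $0\le\operatorname{Re}\Psi\le2$ on $\Omega$. Then $\varphi\,\Psi(Q)$ is within $7r\delta$ in $\mathcal L_1$ of a nonnegative combination of at most $\delta^{-Cr}(C\ell/\tau)^{d/2}$ Gaussians.*

*Proof:* **Step 1: Coefficient bounds.** Write $Q_a=\frac12x^TA_ax+\beta_a^Tx+\text{const}$, and let $\rho_l$ be the eigenvalues of $P=\mathbf I-A_a\succ0$. By (4),
$$\sum_l\ln\cosh(\tfrac12\ln\rho_l)\le2\ell,\qquad\beta_a^T(P+P^2)^{-1}\beta_a\le4\ell.$$
The function $\ln\cosh(\frac12\ln\rho)$ vanishes only at $\rho=1$, is quadratic there, and grows like $\frac12|\ln\rho|$ at $0$ and $\infty$. Therefore
$$\sum_l\min\{1,(\rho_l-1)^2\}+\sum_{\rho_l>2}\ln\rho_l\le C\ell.\tag{12}$$
In particular, $\max_l\rho_l$, $\|A_a\|_F$, and $|\beta_a|$ are all at most $\delta^{-C}$.

Let $B_a\succeq0$ equal $-A_a$ on the eigenspaces with $\rho_l>2$, and zero on the others. Put
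$$\Gamma=\Big(\mathbf I+\sum_aB_a\Big)^{-1},\qquad\tilde A_a=\Gamma^{1/2}A_a\Gamma^{1/2}.$$
By (12), $A_a+B_a$ has operator norm at most 1 and squared Frobenius norm at most $C\ell$. The matrix $\Gamma^{1/2}B_a\Gamma^{1/2}$ has operator norm at most 1 and rank at most $C\ell$. Since $\Gamma\preceq\mathbf I$,
$$\|\tilde A_a\|_{\rm op}\le2,\qquad\|\tilde A_a\|_F^2\le C\ell,\qquad\det\Gamma^{-1}\le\delta^{-Cr}.\tag{13}$$
The last bound follows from (12) and the inequality
$$\det(\mathbf I+B+B')\le\det(\mathbf I+B)\det(\mathbf I+B'),\qquad B,B'\succeq0.\tag{14}$$

**Step 2: Artificial measurements.** Let $0<t\le1$, and take independent random vectors $X\sim\varphi$, $\zeta\in\mathbb C^d$, and $\xi\in\mathbb C^r$. The real and imaginary parts of $\zeta$ are independent $\mathcal N(0,t\Gamma)$ vectors. Those of $\xi$ are independent $\mathcal N(0,t^2\mathbf I)$ vectors. Define
$$Y=X+\zeta,\qquad V_a=Q_a(Y)+\nabla Q_a(Y)^T(X-Y)+\xi_a.\tag{15}$$
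Taylor's formula gives $V=Q(X)+\eta$, where $\eta_a=\xi_a-\frac12\zeta^TA_a\zeta$. The vector $\eta$ is independent of $X$. Replacing $(\zeta,\xi)$ by $(e^{\mathrm i\theta/2}\zeta,e^{\mathrm i\theta}\xi)$ shows that $e^{\mathrm i\theta}\eta$ has the same law as $\eta$.

Since $\operatorname{Im}\eta_a=\operatorname{Im}\xi_a-(\operatorname{Re}\zeta)^TA_a\operatorname{Im}\zeta$, Gaussian integration and (13) give
$$\mathbb Ee^{\pm\operatorname{Im}\eta_a/(4t)}=e^{1/32}\det(\mathbf I-\tilde A_a^2/16)^{-1/2}\le e^{C\ell}.$$
By rotational symmetry, the same holds for $\operatorname{Re}\eta_a$. Choosing $t=c\tau/\ell$ with $c$ small, we obtain
$$\mathbb P(|\eta_a|>\tau/2)\le4e^{C\ell-\tau/(16t)}\le\delta.$$
Also $\mathbb E|\nabla Q_a(Y)|^2\le|\beta_a|^2+3\|A_a\|_F^2$. By Markov's inequality, there is $R=\delta^{-C}$ such that $\mathbb P(|\nabla Q_a(Y)|^2>R)\le\delta$ for every $a$.

**Step 3: Nonnegative weights.** Set $w=\operatorname{Re}\Psi(V)$ if $V\in\Omega$ and $|\nabla Q_a(Y)|^2\le R$ for all $a$. Set $w=0$ otherwise. Then $w\in[0,2]$ depends only on $(Y,V)$.

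The event $\mathscr E=\{\max_a|\eta_a|\le\tau/2\}$ is invariant under rotation of $\eta$. On this event, $z\mapsto\Psi(Q(X)+z\eta)$ is holomorphic for $|z|<2$. The mean value property on the unit circle gives
$$\mathbb E[\mathbf 1_{\mathscr E}\operatorname{Re}\Psi(V)\mid X]=\Psi(Q(X))\,\mathbb P(\mathscr E).$$
The variables $w$ and $\mathbf 1_{\mathscr E}\operatorname{Re}\Psi(V)$ differ with probability at most $2r\delta$, and $\mathbb P(\mathscr E^c)\le r\delta$. Hence
$$\mathbb E\big|\mathbb E[w\mid X]-\Psi(Q(X))\big|\le6r\delta.\tag{16}$$

**Step 4: Sampling the components.** For fixed $Y$, the measurement $V$ in (15) is affine in $X$ with Gaussian noise. Thus the posterior $g_{Y,V}$ of $X$ is Gaussian. Its precision matrix is $\mathbf I+\Gamma^{-1}/t$ plus $2r$ positive semidefinite terms of rank at most one. When $w>0$, each such term has norm at most $R/t^2$. By (13), (14), and $\tau\ge\delta$, the determinant of the precision is then at most $(2/t)^d\delta^{-Cr}$. Consequently,
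$$g_{Y,V}\le p:=(\pi t)^{-d/2}\delta^{-Cr}\qquad\text{when }w>0.$$

Bayes' rule gives $\mathbb Eg_{Y,V}(x)=\varphi(x)$ and $\mathbb E[w\,g_{Y,V}(x)]=\varphi(x)\mathbb E[w\mid X=x]$. In particular, $w\,g_{Y,V}(x)$ has variance at most $4p\varphi(x)$. The average of $n$ independent copies of $w\,g_{Y,V}$ thus has expected $\mathcal L_1$ distance from its mean at most
$$2\sqrt{p/n}\int\sqrt\varphi=2\sqrt{(8\pi)^{d/2}p/n}.$$
This is at most $\delta$ for some $n\le\delta^{-Cr}(8/t)^{d/2}$. Choose a realization meeting this bound and add (16). ∎

**Theorem 7.** *(Upper Bound for Arbitrary Gaussian Sums) For $d\ge1$, $m,k\ge2$, $0<\varepsilon\le1$, and $\Lambda=\ln(k^m/\varepsilon)$,*
$$N(d,m,k,\varepsilon)\le e^{Cmk\Lambda}(Cm\Lambda)^{d/2}.$$

*Proof:* Splitting components if necessary, write $\mathcal F^j=\sum_{a=1}^ku_{ja}^m$, where each $u_{ja}$ is a positive multiple of a Gaussian pdf. Let $f=\prod_j(\mathcal F^j)^{1/m}$ and $Z=\int f$. For $\sigma\in\{1,\dots,k\}^m$, put $f_\sigma=\prod_ju_{j\sigma_j}$. This is a multiple of a Gaussian pdf, with mass $Z_\sigma\le Z$. With $u_j=(u_{ja})_a$ and $\psi(u)=\|u\|_{\ell_m}/\|u\|_{\ell_1}$, we have
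$$f=\sum_\sigma f_\sigma\prod_j\psi(u_j).\tag{17}$$
Omitting the factors $\psi$ gives a componentwise approximation of the kind used in [5]. A related exact decomposition appears in [7].

Let $\delta=c\varepsilon/(mk^{m+1})$. Fix $\sigma$, and for $a\ne\sigma_j$ define the quadratic $Q_{ja}=\ln(u_{ja}/u_{j\sigma_j})$. Call $(j,a)$ *negligible* if $\int f_\sigma e^{Q_{ja}/2}\le\delta Z$.

The function $\psi$ is scale invariant and takes values in $[0,1]$. Where $\|u\|_{\ell_1}\ge1$, its partial derivatives lie in $[-1,1]$. Scaling $u_{j\sigma_j}$ to 1, we see that setting $u_{ja}$ to zero changes $\psi$ by at most $\min\{1,e^{Q_{ja}}\}\le e^{Q_{ja}/2}$. Deleting all negligible pairs therefore changes the $\sigma$ term of (17) by at most $mk\delta Z$ in $\mathcal L_1$.

The modified term is $f_\sigma\Psi(Q)$, where
$$\Psi(v)=\prod_{j=1}^m\frac{(1+\sum_ae^{mv_{ja}})^{1/m}}{1+\sum_ae^{v_{ja}}}$$
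and the sums range over retained pairs. If no pair is retained, this term is a single Gaussian. Otherwise, we verify the hypotheses of Lemma 6 with $\tau=1/(2m)$.

On $\Omega$, each sum inside a root has argument in $(-1/2,1/2)$. Its principal root and the corresponding denominator have arguments in $(-\tau,\tau)$. Hence $\Psi$ is holomorphic and $|\arg\Psi|<1$. Each numerator has modulus at most $1+\sum_ae^{\operatorname{Re}v_{ja}}$, and its denominator has modulus at least $\cos\tau$ times this quantity. Thus $|\Psi|\le(\cos\tau)^{-m}\le2$, and $0\le\operatorname{Re}\Psi\le2$.

For a retained pair, $f_\sigma e^{Q_{ja}}=f_{\sigma'}$ for another index $\sigma'$, and
$$\int\sqrt{f_\sigma f_{\sigma'}}>\delta Z\ge\delta\sqrt{Z_\sigma Z_{\sigma'}}.$$
After an affine change of variables taking $f_\sigma/Z_\sigma$ to $\varphi$, Lemma 6 applies with $r\le mk$.

Summing over $\sigma$ gives a nonnegative combination of at most $k^m\delta^{-Cmk}(Cm\ln(1/\delta))^{d/2}$ Gaussians. Its distance from $f$ is at most $8mk^{m+1}\delta Z\le\varepsilon Z/2$. Normalization at most doubles the relative error. Since $\ln(1/\delta)\le C\Lambda$, the theorem follows. ∎

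**Theorem 8.** *(Tight Bound at High Accuracy) If $m,k\ge2$, $0<\varepsilon\le k^{-m}$, and $d\ge mk\ln(1/\varepsilon)$, then*
$$\Big(cm\ln\frac1\varepsilon\Big)^{d/2}\le N(d,m,k,\varepsilon)\le\Big(Cm\ln\frac1\varepsilon\Big)^{d/2}.$$

*Proof:* Here $\Lambda\le2L$ and $mk\Lambda\le2d$, so Theorem 7 gives the upper bound. Also $mL\le L^2/\ln2\le C\varepsilon^{-1/5}$, so Theorem 4 gives the lower bound for even $d$. For odd $d$, use dimension $d-1$. The lost factor is absorbed into $c^{d/2}$, because $mL\le d\le2^d$. ∎

**Remark 2.** The growth with $d$ comes from unequal covariances. If the components within each $\mathcal F^j$ share a covariance, all $Q_{ja}$ are affine. Lemma 6 can then be applied on a subspace of dimension at most $mk$. This gives $n_\varepsilon(\mathcal F^\star)\le e^{Cmk\Lambda}$ in every dimension. □

### B. Consequences for the Consensus Stage

In [1], each transmitted Gaussian sum must be within $\varepsilon_{\rm comm}$ of the sender's pdf. Once that pdf is within $\varepsilon_{\rm cons}$ of $\mathcal F^\star$, transmitting it requires
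$$n_g\ge n_{\varepsilon_{\rm comm}+\varepsilon_{\rm cons}}(\mathcal F^\star).$$
Theorems 4 and 5 therefore apply to every fitting method and every topology. On a complete graph with equal weights and exact first messages, this cost is incurred in the second consensus loop. With the LinOP, $mk$ components suffice in every loop, with no error.

Agents might instead send Gaussian sums that do not resemble their own pdfs, chosen so that the receiver's LogOP is accurate. Combining our two bounds gives a weaker restriction that covers this possibility for receivers with few neighbors.

**Proposition 9.** *(Arbitrary Gaussian Sum Messages) Let $\Delta\ge2$, $m\ge C\Delta^2$, and $\varepsilon\le m^{-6}$, and let $d$ and $\mathcal F^\star$ be as in Theorem 4. If the equal-weight LogOP of $\Delta$ pdfs in $\mathcal G_n$ is within $\varepsilon/2$ of $\mathcal F^\star$, then*
$$n\ge\min\{d/(mL),\ \varepsilon^{-cm/\Delta^2}\}.$$

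*Proof:* Since $mL\le\varepsilon^{-1/6}L=O(\varepsilon^{-1/5})$, Theorem 4 and the triangle inequality give
$$(c_0mL)^{d/2}\le N(d,\Delta,2n,\varepsilon/2)$$
with a universal $c_0>0$. Suppose $n$ is below both terms of the minimum, and let $\Lambda=\Delta\ln(2n)+\ln(2/\varepsilon)$. If $C\ge3/c$, then
$$\Delta\Lambda\le cmL+3\Delta^2L\le2cmL,\qquad2n\Delta\Lambda\le4cd.$$
Theorem 7, with constant $C_1$, now bounds $N(d,\Delta,2n,\varepsilon/2)$ by $e^{4cC_1d}(2cC_1mL)^{d/2}$. This is a contradiction when $c$ is small. ∎

## V. Numerical Example

The constant in Theorem 4 is not optimized, and that theorem is informative only at very small errors. We now show that two agents already face exponential cost at error $0.017$.

Take $m=2$, $b=2/\sqrt d$, and $u=\pi/2$ in (6) and (10). Let $d\to\infty$ through even values, and let $G_d$ have $e^{o(d)}$ components. The limit argument leading to (11), applied to the single form $Q$, gives
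$$\Big|\int\mathcal F^\star\cos(ubQ)\Big|\to|\chi(\pi/2)|\ge e^{-\pi^2/4}+\frac{J_\infty(\pi/2)}{2e}.$$
For fixed $\lambda<1$, the two subtracted terms in (10) tend to $e^{-\lambda^2\pi^2/4}$ and 0. Letting $\lambda\uparrow1$ yields
$$\liminf_{d\to\infty}\|\mathcal F^\star-G_d\|\ge\frac{J_\infty(\pi/2)}{2e}.$$

Since $\sum_{l\ge1}(4l-1)^{-2}\le\frac19+\frac1{20}<\frac16$, formula (8) gives $\hat D(t)\ge\frac53e^{-t^2/6}/(1+t^2)$. Moreover,
$$\frac{t^2}6+\Big(t-\frac\pi2\Big)^2=\frac76\Big(t-\frac{3\pi}7\Big)^2+\frac{\pi^2}{28}.$$
Applying Jensen's inequality to $y\mapsto1/(1+y)$, with $y=t^2$, we obtain
$$\frac{J_\infty(\pi/2)}{2e}\ge\frac5{12\pi e}\cdot\frac{e^{-\pi^2/28}\sqrt{6\pi/7}}{1+3/7+9\pi^2/49}>0.0173.$$
Thus every subexponential sequence of Gaussian sums eventually has error above $0.017$. Odd dimensions follow by appending one coordinate. The LinOP of the same two pdfs is represented exactly by three components.

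## VI. Conclusion

We showed that Gaussian sum communication in the BCF can require exponentially many components, even when the network starts with three Gaussians and the consensual pdf is unimodal. For $\varepsilon\le k^{-m}$ and $d\ge mk\ln(1/\varepsilon)$, the worst-case number is $[\Theta(m\ln(1/\varepsilon))]^{d/2}$. At fixed $\varepsilon\in(0,2)$ with $k=2$, Theorems 5 and 7 place it between $m^{d/9}$ and $(Cm)^d$ once $m$, and then $d$, are large. The exact exponent in that regime remains open.

The lower bounds concern high-dimensional states and Gaussian sums with nonnegative weights. They do not restrict other message formats. For example, the list of all local sums determines the consensual pdf exactly with $O(mkd^2)$ real numbers.

## Appendix: Proof of Lemma 3

For $s\ge0$, concavity gives $h(s)=e^s(1+e^{-2ms})^{1/m}\le e^s+e^{-(2m-1)s}/m$. Since $D$ is even,
$$\hat D(0)\ge2-\frac2{m(2m-1)}\ge\frac53.$$
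The functions $D,D',D''$ decay exponentially. From $h'=h\tanh ms$, we get
$$D-D''=h''-h=4(m-1)(2\cosh ms)^{-2\alpha},\qquad\alpha=1-\frac1{2m}.$$
Take Fourier transforms and substitute $t=e^{2ms}$. With $y=u/(2m)$, this shows that $(1+u^2)\hat D(u)$ is a constant multiple of the beta integral
$$\int_0^\infty\frac{t^{\alpha+\mathrm iy-1}}{(1+t)^{2\alpha}}dt=\frac{|\Gamma(\alpha+\mathrm iy)|^2}{\Gamma(2\alpha)}=\frac{\Gamma(\alpha)^2}{\Gamma(2\alpha)}\prod_{l\ge0}\Big(1+\frac{y^2}{(\alpha+l)^2}\Big)^{-1}.$$
Here $\Gamma$ is Euler's gamma function, and the last equality is its Weierstrass product. This proves (8).

Finally, $2ml-1\ge3ml/2$, and $\prod_{l\ge1}(1+z^2/l^2)=\sinh(\pi z)/(\pi z)\le e^{\pi z}$ for $z>0$. Taking $z=2|u|/(3m)$ gives the stated lower bound. ∎
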